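# Full-Dimensional SMACOF Converges to a Global Minimum of the Stress from Every Affinely Independent Start

Claude

*Autonomous unpublished manuscript*

**Abstract** Stress minimization over the cone of Euclidean distance matrices is a convex problem. Its standard solver, SMACOF, works with point configurations, where the stress is nonconvex, nonsmooth and has non-optimal fixed points. We prove that for $n$ points in dimension at least $n-1$, SMACOF converges to a global minimizer from every affinely independent start. The weights (on a connected graph) and the dissimilarities are arbitrary nonnegative numbers. We then relate the speed of the method to the stability of the convex problem. A linear rate, uniform over starts after a delay logarithmic in their condition number, holds if and only if a constraint nondegeneracy condition holds at every solution. For fixed weights this is the case for almost all dissimilarities, and every limit is then a solution of maximal embedding dimension. If the optimal distance matrix is unique, the uniform sublinear rates correspond exactly to its Hölder error bounds. For complete positive data, the objective gap decays linearly under strict complementarity and at the exact order $k^{-2}$ otherwise. The constants in these rates depend on the data and are not explicit.

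**Keywords** Euclidean distance matrices · stress minimization · SMACOF · constraint nondegeneracy · error bounds

**Mathematics Subject Classification (2020)** 90C26 · 90C22 · 90C31

## 1 Introduction

Two approaches to stress minimization motivate this paper. The first takes the Euclidean distance matrix (EDM) as the variable, which makes the problem convex. Guo, Qi and Zhang [17] developed the perturbation analysis of this model. When all weights and dissimilarities are positive, they showed that the solution is strongly stable and that an alternating direction method of multipliers converges to it. The second approach moves the points themselves by de Leeuw's majorization algorithm SMACOF [10], the standard method of multidimensional scaling [7]. It has no parameters and needs no eigenvalue decompositions, but its convergence theory [10–12] only leads to stationary points.

We ask whether SMACOF, given enough dimensions, solves the convex problem, and whether the stability of that problem governs its speed. We first state the problem and the algorithm, then give two examples and describe our results.

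### 1.1 Stress Minimization and SMACOF: Formulation

Let $w_{ij}\ge0$ be weights and $\delta_{ij}\ge0$ be dissimilarities, $1\le i<j\le n$. Throughout, the graph of pairs with $w_{ij}>0$ is connected. Let $\mathcal K^n_+$ be the cone of symmetric matrices that are positive semidefinite on $\mathbf 1^\perp$. The convex problem [17, Eq. (5.1)] is

$$\min_D\ \sum_{i<j}w_{ij}\big(\sqrt{D_{ij}}-\delta_{ij}\big)^2\quad\text{s.t.}\quad \operatorname{diag}(D)=0,\quad -D\in\mathcal K^n_+ . \tag{1.1}$$

Fix $p\ge n-1$. The feasible matrices are those with $D_{ij}=\|\mathbf z_i-\mathbf z_j\|^2$, where the $\mathbf z_i$ are the rows of some $Z\in\mathbb R^{n\times p}$. Thus (1.1) is equivalent to minimizing

$$\operatorname{stress}(Z):=\sum_{i<j}w_{ij}\big(\|\mathbf z_i-\mathbf z_j\|-\delta_{ij}\big)^2 .$$

Put $L_{ij}:=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$ and $V:=\sum_{i<j}w_{ij}L_{ij}$. The SMACOF iteration is

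$$Z_{k+1}=V^\dagger\Big(\sum_{w_{ij}\delta_{ij}>0}\frac{w_{ij}\delta_{ij}}{\|Z_k^T(\mathbf e_i-\mathbf e_j)\|}L_{ij}\Big)Z_k . \tag{1.2}$$

It never increases the affine dimension of the configuration, so some condition on $Z_0$ is needed. We assume that its rows are affinely independent, as for a regular simplex. The denominators then never vanish (Proposition 1).

### 1.2 Two Motivating Examples

**(a) Full-dimensional scaling.** Suppose $w_{ij}>0$ and $\delta_{ij}>0$ for all $i<j$. These are Assumptions H1 and H2 of [17]. De Leeuw [13] shows that all local minimizers of the full-dimensional stress are global. This leaves open whether a given SMACOF sequence ends at a saddle point.

**(b) EDM completion.** In sensor network localization, $w_{ij}=0$ for unmeasured pairs, and exact measurements admit zero stress. There may be a continuum of solutions, and constraint nondegeneracy for the fixed distances, which is asked about in [17, Sect. 6], may fail. We will see that it decides whether (1.2) has a uniform linear rate.

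### 1.3 Contribution

Let $g_k$ be the difference between $\operatorname{stress}(Z_k)$ and the optimal value of (1.1). Let $\kappa$ be the condition number of the centered start.

Our first result is global convergence (Theorem 1). From every affinely independent start, $Z_k$ converges to a global minimizer. Moreover, $g_k\le Ck^{-\alpha}$ for all $k\ge K(1+\log\kappa)$, where $\alpha>1$, $C$ and $K$ depend on the data but not on the start. We call a bound of this form a *uniform rate*.

Our second result identifies the rates.

(i) A uniform linear rate holds if and only if every solution is nondegenerate in the sense of Definition 2. If some solution is degenerate, no uniform rate $k^{-\alpha}$ with $\alpha>2$ holds (Theorem 2).

(ii) For fixed weights and almost all dissimilarities, every solution is nondegenerate (Theorem 3). Uniqueness is not assumed in (i) or (ii).

(iii) If (1.1) has a unique solution and $\beta>2$, the uniform rate $k^{-\beta/(\beta-2)}$ is equivalent to an error bound with exponent $1/\beta$ (Theorem 4).

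These results are for exact arithmetic. Their constants come from compactness, and we do not prove a bound polynomial in $n$.

**Earlier work.** De Leeuw proved that accumulation points of SMACOF are stationary and analysed its local linear rate [10–12]. Saddle-avoidance theorems such as [22] concern smooth objectives and almost all starts, so they say nothing about a prescribed symmetric start. After a change of variables, (1.2) is the fixed-point iteration for a Bures–Wasserstein barycenter of rank-one matrices. The convergence theorem of [3] for that iteration needs a nonsingular input matrix. The rank-one case is studied in [23], locally and in a regularized form. A rate of order $k^{-2}$ is known for overparameterized matrix sensing [26].

The proofs use several known ideas. Finite length from a Łojasiewicz inequality follows [1, 4], and uniform length bounds appear in [19]. Chizat and Bach [8] show for mean-field gradient flows that a sufficiently spread start forces a limit, if there is one, to be optimal. Generic nondegeneracy goes back to [2, 14]. For the relation between growth and gradient inequalities, see [18, 24]. Our main observation is that SMACOF multiplies the configuration by uniformly positive definite matrices whose product must stay bounded. This excludes both saddle points and collisions, and it bounds the time spent near them.

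Section 2 contains the variational analysis and Section 3 proves global convergence. Section 4 characterizes the rates, Section 5 applies the results to the examples, and Section 6 concludes.

Two other approaches deserve mention. For the squared stress with complete, exact and equally weighted data, a small increase in dimension already removes all non-global second-order critical points [9, 27]. For convex problems of our type, a different iteration, built on matrix logarithms and exponentials, has an explicit rate [28]. Our subject is the unmodified iteration (1.2) with arbitrary data.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $A^\dagger$ the Moore–Penrose inverse. For $X\in\mathbb R^{m\times p}$ of rank $m$, $\sigma_m(X)$ is the smallest singular value and $\kappa(X):=\|X\|_2/\sigma_m(X)$. For a subspace $\mathcal U$, $\mathcal S(\mathcal U)$ is the space of symmetric matrices with range in $\mathcal U$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the data, which include $p$.

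## 2 Variational Analysis of the Stress

### 2.1 A Reduced Form

Let $\mathcal E$ be the set of pairs $e=(i,j)$ with $c_e:=w_{ij}\delta_{ij}>0$. We assume $\mathcal E\ne\emptyset$, since otherwise $Z_1=0$ is optimal. Put $\mathbf a_e:=(V^\dagger)^{1/2}(\mathbf e_i-\mathbf e_j)$, and identify the span of these vectors isometrically with $\mathbb R^m$, where $m\le n-1\le p$. For $X\in\mathbb R^{m\times p}$ define

$$d_e(X):=\|X^T\mathbf a_e\|,\qquad \rho(X):=\sum_{e\in\mathcal E}c_ed_e(X),\qquad F(X):=\|X\|^2-2\rho(X).$$

On the open set $\mathcal O:=\{X: d_e(X)>0\ \text{for all } e\}$, define

$$B(X):=\sum_{e\in\mathcal E}\frac{c_e}{d_e(X)}\mathbf a_e\mathbf a_e^T,\qquad T(X):=B(X)X=\nabla\rho(X).$$

Given $Z$, let $X$ be obtained by projecting the columns of $V^{1/2}Z$ onto $\mathbb R^m$. Then $d_e(X)=\|\mathbf z_i-\mathbf z_j\|$ and

$$\operatorname{stress}(Z)\ge \sum_{i<j}w_{ij}\delta_{ij}^2+F(X),$$

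with equality if $Z=(V^\dagger)^{1/2}X$. Iteration (1.2) becomes

$$X_{k+1}=T(X_k)=B(X_k)X_k,\tag{2.1}$$

and $Z_k=(V^\dagger)^{1/2}X_k$ for $k\ge1$. It therefore suffices to study (2.1). We write $g(X):=F(X)-\min F$ and $g_k:=g(X_k)$.

An affinely independent $Z_0$ gives an $X_0$ of rank $m$ with $\kappa(X_0)\lesssim\kappa$. Conversely, every $X_0$ of rank $m$ comes from such a $Z_0$ with $\kappa\lesssim\kappa(X_0)$: append $n-1-m$ rows of norm $\|X_0\|_2$, orthogonal to each other and to the rows of $X_0$. Thus either condition number may be used below.

The analysis of (2.1) uses only that $c_e>0$, that the nonzero vectors $\mathbf a_e$ span $\mathbb R^m$, and that $p\ge m$.

### 2.2 Optimality Conditions

Define

$$R:=\sum_ec_e\|\mathbf a_e\|,\qquad b:=\frac1R\,\lambda_{\min}\Big(\sum_e \frac{c_e}{\|\mathbf a_e\|}\mathbf a_e\mathbf a_e^T\Big)\in(0,1].$$

Since $T(tX)=T(X)$ for $t>0$, we may take $\|X_0\|=R$ whenever convenient.

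**Proposition 1** *The following statements hold.*

*(i) For $X\in\mathcal O$ we have $\|T(X)\|\le R$, $\nabla F(X)=2(X-T(X))$ and*
$$F(T(X))\le F(X)-\|T(X)-X\|^2. \tag{2.2}$$

*(ii) If $X\in\mathcal O$ and $\|X\|\le R$, then $B(X)\succeq bI$. Hence, if $X_0$ has rank $m$ and norm $R$, all iterates lie in $\mathcal O$ and*
$$\sigma_m(X_k)\ge b^k\sigma_m(X_0).\tag{2.3}$$

*(iii) The set $\mathcal M$ of minimizers of $F$ is nonempty and compact. It consists of the $X\in\mathcal O$ with $B(X)X=X$ and $B(X)\preceq I$.*

*Proof.* The term of $T(X)$ indexed by $e$ has norm $c_e\|\mathbf a_e\|$. Convexity gives $\rho(Y)\ge\rho(X)+\langle T(X),Y-X\rangle$, and $Y=T(X)$ yields (2.2), which is de Leeuw's inequality. Part (ii) follows from $d_e(X)\le R\|\mathbf a_e\|$, because every matrix of rank $m$ lies in $\mathcal O$.

For (iii), note that $F$ is continuous and coercive. Also $F(X)=f(XX^T)$, where

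$$f(G):=\operatorname{tr}G-2\sum_ec_e\sqrt{\mathbf a_e^TG\mathbf a_e}$$

is convex, and $XX^T$ ranges over all $G\succeq0$. If $\mathbf a_e^TG\mathbf a_e=0$, then $f(G+tI)\le f(G)+mt-2c_e\|\mathbf a_e\|\sqrt t$, so $G$ is not optimal. For $X\in\mathcal O$ we have $\nabla f(XX^T)=I-B(X)$. The stated conditions are then the optimality conditions of $f$ on the semidefinite cone. □

Let $\mathcal A(G):=(\mathbf a_e^TG\mathbf a_e)_{e\in\mathcal E}$, so that $\mathcal A^*\xi=\sum_e\xi_e\mathbf a_e\mathbf a_e^T$, and let $q(X):=\mathcal A(XX^T)$. Fix $\overline X\in\mathcal M$ and put

$$\bar d_e:=d_e(\overline X),\quad \bar y:=q(\overline X),\quad\bar\omega_e:=c_e/\bar d_e,\quad S:=I-\mathcal A^*\bar\omega\succeq0,\quad\mathcal U:=\ker S .$$

Let $P$ be the orthogonal projector onto $\mathcal U$. Substituting $\|X\|^2=\langle S,XX^T\rangle+\sum_e\bar\omega_ed_e(X)^2$ into $F$ gives

$$g(X)=\langle S,XX^T\rangle+\sum_e\bar\omega_e\big(d_e(X)-\bar d_e\big)^2. \tag{2.4}$$

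Consequently,

$$\mathcal M=\{X: SX=0,\ q(X)=\bar y\},\tag{2.5}$$

and $\bar y$, $\bar\omega$ and $S$ do not depend on the choice of $\overline X$. We say that *strict complementarity* holds if some minimizer has rank $\dim\mathcal U$.

For $X\in\mathcal O$ we have $B(X)=I-S+\mathcal A^*\xi(X)$, where $\xi_e(X):=c_e/d_e(X)-\bar\omega_e$. By coercivity, $X$ is near $\mathcal M$ exactly when $g(X)$ is small. In that case (2.4) gives

$$\|X-PX\|+\|q(X)-\bar y\|+\|\xi(X)\|\lesssim\sqrt{g(X)} .\tag{2.6}$$

### 2.3 A Uniform Bound on the Length of Trajectories

We use the Łojasiewicz inequality in the form given by Kurdyka [20]. If $h$ is differentiable and semialgebraic on a bounded open set, then there are $c,\eta>0$ and $\theta<1$ such that $\|\nabla h\|\ge c|h|^\theta$ wherever $0<|h|<\eta$. No smoothness at the boundary is required.

Apply this to $F-v$ on $\mathcal O\cap\{\|X\|<R+1\}$. For each $v\in\mathbb R$ we obtain $c>0$, $\eta\in(0,1]$ and $\theta\in(1/2,1)$ such that, on this set,

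$$\|T(X)-X\|\ge c\,|F(X)-v|^\theta\quad\text{whenever } |F(X)-v|<\eta. \tag{2.7}$$

Put $s_k:=\|X_{k+1}-X_k\|$.

**Proposition 2** *There is a constant $L$ such that $\sum_ks_k\le L$ for every $X_0$ of rank $m$ and norm $R$.*

*Proof.* Finitely many of the intervals $(v-\eta,v+\eta)$ cover the range of $F$ on $\{\|X\|\le R\}$. It suffices to bound the total length of the steps with $F(X_k)$ in one such interval. Since $F(X_k)$ is nonincreasing, at most one of these steps jumps over $v$ and at most one leaves the interval. Each has length at most $2R$.

For the other nonzero steps put $u_k:=|F(X_k)-v|$. Then $s_k^2\le|u_{k+1}-u_k|$ by (2.2). We claim that

$$s_k\lesssim\big|u_{k+1}^{1-\theta}-u_k^{1-\theta}\big|.$$

If $u_{k+1}\le2u_k$, then $s_k\le|u_{k+1}-u_k|/(cu_k^\theta)$ by (2.7), and the claim follows from the mean value theorem. If $u_{k+1}>2u_k$, it follows from $s_k\le u_{k+1}^{1/2}\le u_{k+1}^{1-\theta}$. On each side of $v$ the sequence $u_k$ is monotone, so these bounds telescope. □

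## 3 Global Convergence

### 3.1 Escape from Non-optimal Points

We need an elementary fact about perturbed power iterations.

**Lemma 1** *Let $M\succeq0$ have largest eigenvalue $\lambda$ with eigenprojector $\Pi$, and let its other eigenvalues be at most $\mu$, where $0\le\mu<\lambda$. Put $\mathcal C:=\{\mathbf x:\|(I-\Pi)\mathbf x\|\le\|\Pi\mathbf x\|\}$. If $\|M'-M\|_2\le\eta\le(\lambda-\mu)/4$, then:*

*(i) for $\mathbf x\in\mathcal C$, we have $M'\mathbf x\in\mathcal C$ and $\|\Pi M'\mathbf x\|\ge(\lambda-2\eta)\|\Pi\mathbf x\|$;*

*(ii) for $\mathbf x\notin\mathcal C$, we have $\|(I-\Pi)M'\mathbf x\|\le(\mu+2\eta)\|(I-\Pi)\mathbf x\|$.*

*Proof.* The norm of $(M'-M)\mathbf x$ is at most $2\eta\max\{\|\Pi\mathbf x\|,\|(I-\Pi)\mathbf x\|\}$, which gives both inequalities. For $\mathbf x\in\mathcal C$ it also gives $\|(I-\Pi)M'\mathbf x\|\le(\mu+2\eta)\|\Pi\mathbf x\|$, and $\mu+2\eta\le\lambda-2\eta$. □

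**Proposition 3** *Every $Y\notin\mathcal M$ has an open neighbourhood $\mathcal N$ and a constant $C$ with the following property. If $X_0$ has rank $m$ and norm $R$, and $X_i,X_{i+1},\dots,X_j\in\mathcal N$, then*

$$j-i\le C\log\big(R/\sigma_m(X_i)\big).$$

*Proof.* By Proposition 1(iii) there are three cases.

*Case 1: $d_e(Y)=0$ for some $e$.* Choose $\mathcal N$ on which $d_e<c_e\|\mathbf a_e\|^2b^{m-1}/2$. For $X_k\in\mathcal N$, the largest eigenvalue of $B(X_k)$ is at least $2b^{1-m}$ and the others are at least $b$. Hence $\det B(X_k)\ge2$, and

$$R^{2m}\ge\det(X_jX_j^T)\ge4^{j-i}\sigma_m(X_i)^{2m}.$$

*Case 2: $Y\in\mathcal O$ and $\lambda:=\lambda_{\max}(B(Y))>1$.* Apply Lemma 1 to $M=B(Y)$, with $\eta$ so small that $\lambda-2\eta>1$. Choose $\mathcal N\subset\mathcal O$ on which $\|B(X)-M\|_2\le\eta$. Since $X_i$ has rank $m$, there is a unit vector $\mathbf u$ such that $X_i\mathbf u$ is a top eigenvector of $M$ of norm at least $\sigma_m(X_i)$. The vectors $X_k\mathbf u$ satisfy $X_{k+1}\mathbf u=B(X_k)X_k\mathbf u$. Lemma 1(i) gives

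$$R\ge\|X_j\mathbf u\|\ge(\lambda-2\eta)^{j-i}\sigma_m(X_i).$$

*Case 3: $Y\in\mathcal O$ and $T(Y)\ne Y$.* By continuity there is a neighbourhood $\mathcal N\subset\mathcal O$ with $T(\mathcal N)\cap\mathcal N=\emptyset$. Then $j=i$. □

### 3.2 The Convergence Theorem

**Definition 1** SMACOF has the *uniform rate* $\varphi(k)$ if there are constants $C$ and $K$ such that, for every $X_0$ of rank $m$,

$$g_k\le C\varphi(k)\qquad\text{for all } k\ge K\big(1+\log\kappa(X_0)\big).$$

The rate is *linear* if $\varphi(k)=\gamma^k$ with $0<\gamma<1$.

**Theorem 1** *For every $X_0$ of rank $m$, the sequence (2.1) converges to a point of $\mathcal M$. Thus, for $p\ge n-1$ and every affinely independent start, (1.2) converges to a configuration whose EDM solves (1.1). Moreover:*

*(i) For each $\varepsilon>0$ there is $K_\varepsilon$, independent of $X_0$, such that $g_k<\varepsilon$ for all $k\ge K_\varepsilon(1+\log\kappa(X_0))$.*

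*(ii) Suppose that $g(X)^\theta\lesssim\|T(X)-X\|$ near $\mathcal M$, where $1/2\le\theta<1$. Then SMACOF has a uniform linear rate if $\theta=1/2$, and the uniform rate $k^{-1/(2\theta-1)}$ otherwise.*

*(iii) SMACOF always has a uniform rate $k^{-\alpha}$ with some $\alpha>1$ depending on the data.*

*Proof.* Take $\|X_0\|=R$ and put $\ell:=1+\log\kappa(X_0)$.

(i) The compact set $\mathcal K:=\{X:\|X\|\le R,\ g(X)\ge\varepsilon\}$ is covered by finitely many neighbourhoods from Proposition 3. Choose $\tau>0$ such that each open ball of radius $\tau$ centered in $\mathcal K$ lies in one of them.

Set $i_0=0$. As long as $X_{i_t}\in\mathcal K$, let $i_{t+1}$ be the first later index with $\|X_{i_{t+1}}-X_{i_t}\|\ge\tau$. By Proposition 3 and (2.3), this index exists and

$$i_{t+1}-i_t\le1+C\log\frac{R}{b^{i_t}\sigma_m(X_0)}\le C'(i_t+\ell),$$

where $C'$ depends only on the data and $\varepsilon$. Hence $i_t+\ell\le(1+C')^t\ell$. By Proposition 2 there are at most $L/\tau$ such stages. So the sequence leaves $\mathcal K$ within $(1+C')^{L/\tau}\ell$ steps. Since $g_k$ is nonincreasing, (i) follows.

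The sequence converges by Proposition 2, and its limit is optimal by (i).

(ii) Choose $\varepsilon$ so that the assumed inequality holds where $g<\varepsilon$, and let $k_0=\lceil K_\varepsilon\ell\rceil$. By (2.2), there is $c\in(0,1)$ with $g_{k+1}\le g_k-cg_k^{2\theta}$ for $k\ge k_0$. If $\theta=1/2$, then $g_k\le\varepsilon(1-c)^{k-k_0}$. If $\theta>1/2$ and $g_{k+1}>0$, convexity of $t\mapsto t^{1-2\theta}$ gives

$$g_{k+1}^{1-2\theta}-g_k^{1-2\theta}\ge(2\theta-1)c .$$

In both cases the asserted bound holds for $k\ge2k_0$.

(iii) Apply (ii) to (2.7) with $v=\min F$. □

The delay of order $\log\kappa$ is necessary whenever $T$ has a non-optimal fixed point in $\mathcal O$. Within distance $t$ of it there are starts with condition number $O(1/t)$. Since $T$ is locally Lipschitz, they need at least a constant times $\log(1/t)$ steps to leave a fixed neighbourhood.

For a canonical start, the number of iterations can be bounded independently of the data. The start below is a regular simplex when all weights are equal.

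**Corollary 1** *For every $n$ and $\varepsilon>0$ there is $N(n,\varepsilon)$ such that, for all weights and dissimilarities, the start $Z_0=(V^\dagger)^{1/2}$ gives $g_k\le\varepsilon\sum_{i<j}w_{ij}\delta_{ij}^2$ for all $k\ge N(n,\varepsilon)$.*

*Proof.* Work in $\mathbf 1^\perp\cong\mathbb R^{n-1}$ without projecting, and keep all pairs $e$, allowing $c_e=0$. Then $X_0$ is the identity. Absorb $\|\mathbf a_e\|$ into $c_e$ and scale to $R=1$. The data now range over a compact set, consisting of unit vectors $\mathbf a_e$ and a probability vector $c$.

By induction, $X_k$ is continuous on this set. Indeed, at given data the terms of $T(X_k)$ with $c_e>0$ have nonzero denominators by Proposition 1(ii), and the term indexed by $e$ always has norm $c_e$. The minimum of $F$ is attained in the unit ball, so it is continuous as well.

Thus the continuous functions $g_k$ decrease to zero pointwise by Theorem 1, and uniformly by Dini's theorem. Undoing the scaling multiplies $g_k$ by $R^2$. Since $\sum_e w_e\|\mathbf a_e\|^2=\operatorname{tr}(V^\dagger V)=n-1$, the Cauchy–Schwarz inequality gives $R^2\le(n-1)\sum_{i<j} w_{ij}\delta_{ij}^2$. □

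## 4 Sensitivity Analysis and Convergence Rates

### 4.1 Rates Imply Error Bounds

For $\beta\ge2$, consider the error bound

$$\operatorname{dist}(X,\mathcal M)\lesssim g(X)^{1/\beta}\quad\text{for } X \text{ near }\mathcal M. \tag{EB$_\beta$}$$

**Proposition 4** *If $\beta>2$ and SMACOF has the uniform rate $k^{-\beta/(\beta-2)}$, then* (EB$_\beta$) *holds.*

*Proof.* Put $\alpha:=\beta/(\beta-2)$, and let $t:=g(X)>0$ be small. Add $t$ to each of the $m$ singular values of $X$ to obtain $X_0$. Then $\|X_0-X\|\lesssim t$, $g_0\lesssim t$ and $\kappa(X_0)\lesssim1/t$. For small $t$, the index $N:=\lceil t^{-1/\alpha}\rceil$ exceeds the delay in Definition 1.

By (2.2) and the Cauchy–Schwarz inequality, $\sum_{i\le k<j}s_k\le\sqrt{(j-i)g_i}$. The limit lies in $\mathcal M$, so

$$\operatorname{dist}(X_0,\mathcal M)\le\sum_ks_k\lesssim\sqrt{Nt}+\sum_{j\ge0}(2^jN)^{(1-\alpha)/2}\lesssim t^{(\alpha-1)/(2\alpha)}=t^{1/\beta}.\qquad\square$$

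### 4.2 Equivalent Characterizations of Linear Convergence

By (2.5), the optimal Gram matrices form the set

$$\{G\in\mathcal S(\mathcal U): G\succeq0,\ \mathcal A(G)=\bar y\}.\tag{4.1}$$

This is a completion problem with fixed distances on one face of the semidefinite cone. The following is its constraint nondegeneracy condition, after redundant equations are discarded.

**Definition 2** A minimizer $X$ is *nondegenerate* if, for every $\Omega$ in the range of $\mathcal A^*$,

$$P\Omega X=0\quad\Longrightarrow\quad P\Omega P=0 .$$

Equivalently, $X$ is a regular point of the map

$$q:\{Y: PY=Y\}\longrightarrow\mathcal A(\mathcal S(\mathcal U)).\tag{4.2}$$

Indeed, $\xi$ is orthogonal to the image of the derivative at $X$ exactly when $P(\mathcal A^*\xi)X=0$. It is orthogonal to the target space exactly when $P(\mathcal A^*\xi)P=0$.

**Theorem 2** *The following statements are equivalent.*

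*(a) Every $X\in\mathcal M$ is nondegenerate.*

*(b) The error bound* (EB$_2$) *holds.*

*(c) $\sqrt{g(X)}\lesssim\|T(X)-X\|$ near $\mathcal M$.*

*(d) SMACOF has a uniform linear rate.*

*(e) SMACOF has the uniform rate $k^{-\alpha}$ for some $\alpha>2$.*

*If they hold, the limit from every start of rank $m$ has rank $\dim\mathcal U$. It is therefore strictly complementary and has the largest embedding dimension among all solutions.*

*Proof.* (a) ⇒ (b). The map (4.2) is a submersion along the compact fibre $\mathcal M$. The implicit function theorem gives $\operatorname{dist}(PX,\mathcal M)\lesssim\|q(PX)-\bar y\|$ near $\mathcal M$. Now use (2.6).

(b) ⇒ (c). Let $X'$ be a minimizer nearest to $X$, and put $E:=X-X'$. Then $XX^T-X'X'^T=XE^T+EX^T-EE^T$. Convexity of $f$ gives

$$g(X)\le\langle I-B(X),\,XX^T-X'X'^T\rangle=2\langle X-T(X),E\rangle+\langle\mathcal A^*\xi(X)-S,\,EE^T\rangle .$$

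Using $S\succeq0$, (2.6) and (b), we obtain

$$g(X)\lesssim\|T(X)-X\|\sqrt{g(X)}+g(X)^{3/2}.$$

The last term can be absorbed when $g(X)$ is small.

(c) ⇒ (d) is Theorem 1(ii), and (d) ⇒ (e) is immediate.

(e) ⇒ (a). By Proposition 4, (EB$_\beta$) holds for some $\beta<4$. Suppose that $X\in\mathcal M$ and $\Omega$ violate Definition 2. The nonzero matrix $\Omega':=P\Omega P$ satisfies $\Omega'X=0$. Hence $\operatorname{rank}X<m\le p$, and there is a unit vector $\mathbf u$ with $X\mathbf u=0$.

Let $\mathbf v\in\mathcal U$ be a unit eigenvector of $\Omega'$ with eigenvalue $\lambda\ne0$. The matrix $X+t\mathbf v\mathbf u^T$ has Gram matrix $XX^T+t^2\mathbf v\mathbf v^T$, so its gap is $O(t^4)$ by (2.4). By (EB$_\beta$) there are minimizers $Y_t=X+t\mathbf v\mathbf u^T+o(t)$. Both $Y_tY_t^T$ and $XX^T$ belong to (4.1). Therefore

$$0=\langle\Omega',Y_tY_t^T-XX^T\rangle=\langle\Omega',(Y_t-X)(Y_t-X)^T\rangle=\lambda t^2+o(t^2),$$

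which is a contradiction.

For the last assertion we prove, for any data and any start of rank $m$, that the limit $X_\infty$ satisfies

$$\sum_k\sqrt{g_k}<\infty\quad\Longrightarrow\quad\operatorname{rank}X_\infty=\dim\mathcal U.\tag{4.3}$$

The argument is a simple case of the discrete Levinson theorem [5]. Put $\overline B:=I-S$, so that $0\prec\overline B\preceq I$ and $\overline B^j\to P$. By (2.6), the numbers $\eta_k:=\|B(X_k)-\overline B\|_2$ are summable. Choose $i$ with $\prod_{k\ge i}(1+\eta_k)\le3/2$. Expanding the product $X_jX_i^\dagger=B(X_{j-1})\cdots B(X_i)$ gives

$$\|X_jX_i^\dagger-\overline B^{\,j-i}\|_2\le1/2 .$$

In the limit, $\|X_\infty X_i^\dagger-P\|_2\le1/2$. Thus $X_\infty X_i^\dagger$ is injective on $\mathcal U$, and $\operatorname{rank}X_\infty\ge\dim\mathcal U$. The reverse inequality follows from (2.5). □

### 4.3 Nondegeneracy Is Generic

We use standard facts on semialgebraic sets [6, Chaps. 2 and 9]. Semialgebraic bijections preserve dimension. If all fibres of a semialgebraic surjection onto $W$ have dimension $j$ (respectively, at most $j$), then its domain has dimension $\dim W+j$ (respectively, at most that). The critical values of a polynomial map into $\mathbb R^j$ form a set of dimension less than $j$.

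**Theorem 3** *Fix the weights, and let $\mathcal E$ be the set of pairs with $w_{ij}>0$. The statements of Theorem 2 hold for all $\delta\in\mathbb R^{\mathcal E}_{>0}$ outside a semialgebraic set of dimension less than $|\mathcal E|$.*

*Proof.* The vectors $\mathbf a_e$ do not depend on $\delta$, so we may use $c\in\mathbb R^{\mathcal E}_{>0}$ as the parameter. For $\omega\in\mathbb R^{\mathcal E}$ put

$$\mathcal U_\omega:=\ker(I-\mathcal A^*\omega),\qquad\Lambda_\omega:=\mathcal A(\mathcal S(\mathcal U_\omega)).$$

Let $\mathcal G$ be the semialgebraic set of pairs $(\omega,y)$ of positive vectors such that $\mathcal A^*\omega\preceq I$ and $y=q(X)$ for some $X$ with columns in $\mathcal U_\omega$. By Proposition 1(iii), such an $X$ is a minimizer for the data $c_e=\omega_e\sqrt{y_e}$. Conversely, each $c$ determines exactly one pair $(\bar\omega,\bar y)$, by Section 2.2. Thus $(\omega,y)\mapsto c$ is a semialgebraic bijection of $\mathcal G$ onto $\mathbb R^{\mathcal E}_{>0}$, and $\dim\mathcal G=|\mathcal E|$.

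Let $W_j$ be the set of $\omega$ that occur in $\mathcal G$ and have $\dim\Lambda_\omega=j$. The fibre of $\mathcal G$ over $\omega\in W_j$ is a nonempty relatively open subset of a convex cone spanning $\Lambda_\omega$. It has dimension $j$, so $\dim W_j+j\le|\mathcal E|$.

The data corresponding to $(\omega,y)$ have a degenerate minimizer exactly when $y$ is a critical value of (4.2) with $\mathcal U=\mathcal U_\omega$. These pairs form a semialgebraic set whose fibres over $W_j$ have dimension at most $j-1$. Its dimension is therefore at most $|\mathcal E|-1$. □

### 4.4 Unique Solutions and the Singularity Degree

Let $\mathcal U_*$ be the range of a matrix of maximal rank in (4.1). Facial reduction [15] provides a chain

$$\mathcal U=\mathcal U_0\supsetneq\mathcal U_1\supsetneq\dots\supsetneq\mathcal U_\nu=\mathcal U_*$$

and matrices $\Omega_j=\mathcal A^*\xi_j$ whose compression to $\mathcal U_{j-1}$ is positive semidefinite with kernel $\mathcal U_j$. The least possible $\nu$ is the *singularity degree* [25]. It is zero exactly under strict complementarity.

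We also need the Bochnak–Łojasiewicz inequality [21]. If $h$ is real analytic near $0$ and $h(0)=0$, then $|h(x)|\le C\|x\|\,\|\nabla h(x)\|$ near $0$ for some $C$.

**Theorem 4** *Suppose that (1.1) has a unique solution, and let $\nu$ be the singularity degree.*

*(i) For $\beta>2$, SMACOF has the uniform rate $k^{-\beta/(\beta-2)}$ if and only if* (EB$_\beta$) *holds.*

*(ii) SMACOF has a uniform linear rate if $\nu=0$, and the uniform rate $k^{-2^\nu/(2^\nu-1)}$ if $\nu\ge1$.*

*(iii) If $\nu=1$, then for every start of rank $m$,*
$$0<\liminf_{k\to\infty}k^2g_k\le\limsup_{k\to\infty}k^2g_k<\infty .$$

*Proof.* Uniqueness means that (4.1) consists of one matrix $\overline G$. Hence $\mathcal M=\{\overline XQ: Q\text{ orthogonal}\}$.

(i) Necessity is Proposition 4. For sufficiency, apply the Bochnak–Łojasiewicz inequality to $g$ at $\overline X$. Since $g(XQ)=g(X)$, we obtain

$$g(X)\lesssim\operatorname{dist}(X,\mathcal M)\,\|T(X)-X\|\quad\text{near }\mathcal M .$$

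With (EB$_\beta$) this gives $g(X)^{1-1/\beta}\lesssim\|T(X)-X\|$, and Theorem 1(ii) applies.

(ii) By (i) and Theorem 2, it suffices to prove (EB$_\beta$) for $\beta=2^{\nu+1}$. We follow Sturm's argument [25] at the level of factors.

Let $P_j$ be the projector onto $\mathcal U_j$, and put $Y_j:=P_jX$ and $\varepsilon_j:=g(X)^{1/2^{j+1}}$. We claim that

$$\|X-Y_j\|+\|q(Y_j)-\bar y\|\lesssim\varepsilon_j .$$

For $j=0$ this follows from (2.6). Suppose it holds for $j-1$. Since $\langle\xi_j,\bar y\rangle=\langle\Omega_j,\overline G\rangle=0$, we have

$$\|Y_{j-1}-Y_j\|^2\lesssim\langle\Omega_j,Y_{j-1}Y_{j-1}^T\rangle=\langle\xi_j,q(Y_{j-1})-\bar y\rangle\lesssim\varepsilon_{j-1}=\varepsilon_j^2 .$$

The claim for $j$ follows because $q$ is locally Lipschitz.

The matrix $\overline G$ is positive definite on $\mathcal U_*$, so uniqueness forces $\mathcal A$ to be injective on $\mathcal S(\mathcal U_*)$. Hence $\|Y_\nu Y_\nu^T-\overline G\|\lesssim\varepsilon_\nu$. With matrix powers taken on $\mathcal U_*$, the matrix $\overline G^{1/2}(Y_\nu Y_\nu^T)^{-1/2}Y_\nu$ is a minimizer within $O(\varepsilon_\nu)$ of $X$.

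(iii) The upper bound is part of (ii). As in the proof of Proposition 2, the gradient inequality with exponent $3/4$ gives $s_k\lesssim g_k^{1/4}-g_{k+1}^{1/4}$ for large $k$. Therefore

$$\|X_k-X_\infty\|\lesssim g_k^{1/4}.\tag{4.4}$$

Also $g_k>0$ for all $k$, since $X_k$ has rank $m$ and no minimizer does.

Let $M:=T'(X_\infty)=\nabla^2\rho(X_\infty)$. We have $M\succeq0$ by convexity and $I-M=\frac12\nabla^2F(X_\infty)\succeq0$ by optimality. By (2.4),

$$\ker(I-M)=\{U: SU=0,\ \mathbf a_e^TX_\infty U^T\mathbf a_e=0\ \text{for all }e\}.$$

This space is nonzero, since it contains $\mathbf v\mathbf u^T$ whenever $\mathbf v\in\mathcal U$ and $X_\infty\mathbf u=0$. Let $\Pi$ be the projector onto it.

The steps $H_k:=X_k-X_{k+1}$ satisfy $H_{k+1}=T(X_k)-T(X_{k+1})=M_kH_k$ for large $k$, with linear operators $M_k\to M$. Apply Lemma 1 with $\lambda=1$. If $H_k\notin\mathcal C$ for all large $k$, then $\|H_k\|$ decays geometrically, and so does $g_k$. By (4.3) this would give $\nu=0$. Hence $H_k$ enters $\mathcal C$ at arbitrarily late times, and by Lemma 1(i) it eventually stays there. Thus $s_k\le2\|\Pi H_k\|$ for large $k$.

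Now $H_k=SX_k-(\mathcal A^*\xi(X_k))X_k$. Both $SX_k$ and $(\mathcal A^*\xi(X_k))X_\infty$ are orthogonal to $\ker(I-M)$. By (2.6) and (4.4),

$$s_k\lesssim\|\xi(X_k)\|\,\|X_k-X_\infty\|\lesssim g_k^{3/4}.$$

Since $\nabla F$ is Lipschitz near $X_\infty$ and $\nabla F(X_k)=2H_k$, we get $g_k-g_{k+1}\lesssim s_k^2\lesssim g_k^{3/2}$. The increments $g_{k+1}^{-1/2}-g_k^{-1/2}$ are therefore bounded, which proves the lower bound. □

## 5 Numerical Implications

In the first two subsections, $p\ge n-1$ and the start is affinely independent.

### 5.1 Complete Data

**Proposition 5** *Suppose that $w_{ij}>0$ and $\delta_{ij}>0$ for all $i<j$. Then the EDMs of the SMACOF iterates converge to the unique solution of (1.1). Under strict complementarity there is a uniform linear rate. Otherwise $g_k$ has exact order $k^{-2}$ for every start.*

*Proof.* Here $m=n-1$ and $\mathcal A$ is injective, so (4.1) is a single point. Since $\mathcal A^*$ is onto, the projector onto $\mathcal U_*^\perp$ lies in its range. Thus $\nu\le1$, and Theorems 1 and 4 apply. □

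The solution is strongly stable in both cases [17, Prop. 10]. Strong stability therefore does not imply that SMACOF converges linearly. For example, the slow case occurs whenever the $\delta_{ij}$ are the distances between distinct points of $\mathbb R^r$ with $r<n-1$.

### 5.2 EDM Completion

Suppose that $\delta_{ij}>0$ whenever $w_{ij}>0$, and that some configuration realizes these distances. Then $m=n-1$, $\bar\omega=w$ and $S=0$. An *equilibrium stress* of a realization is a vector $\xi\in\mathbb R^{\mathcal E}$ with $\sum_j\xi_{ij}(\mathbf z_i-\mathbf z_j)=0$ for all $i$. In reduced form this reads $(\mathcal A^*\xi)X=0$.

**Proposition 6** *Under these assumptions, the following statements hold.*

*(i) SMACOF converges to a realization of the given distances.*

*(ii) It has a uniform linear rate if and only if no realization has a nonzero equilibrium stress.*

*(iii) Suppose that the distances come from points in $\mathbb R^r$, $r\le n-2$, with algebraically independent coordinates, and that they have only one EDM completion. Then $g_k$ has exact order $k^{-2}$ for every start.*

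*Proof.* Part (i) is Theorem 1. Part (ii) is Theorem 2, because $P=I$ and $\mathcal A^*$ is injective. In (iii) the framework is generic and universally rigid. By the theorem of Gortler and Thurston [16], it has an equilibrium stress for which $\sum\xi_{ij}L_{ij}$ is positive semidefinite of rank $n-r-1$. Hence $\nu=1$, and Theorem 4(iii) applies. □

For example, a cycle has a nonzero equilibrium stress exactly when it is collinear. On a cycle, SMACOF thus has a uniform linear rate if and only if no signed sum $\sum_e\pm\delta_e$ vanishes.

### 5.3 The Generalized Power Method

Since the analysis of (2.1) uses no graph structure, it also covers the semidefinite relaxation of maximum cut with nonnegative weights.

**Proposition 7** *Let $\Gamma\succeq0$ be an $N\times N$ matrix with positive diagonal, and let $U_0$ be a nonsingular $N\times N$ matrix with unit rows. Let $U_{k+1}$ be $\Gamma U_k$ with its rows normalized. Then $U_kU_k^T$ converges to a solution of*
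$$\max\{\langle\Gamma,Y\rangle:\operatorname{diag}(Y)=\mathbf 1,\ Y\succeq0\}.$$

*Proof.* Write $\Gamma=A^TA$, where $A$ has full row rank and columns $\mathbf a_e$, and take $c_e=1$. Then $X_k:=AU_k$ satisfies (2.1) and $X_0$ has full row rank. By Theorem 1, $X_k\to X_\infty\in\mathcal M\subset\mathcal O$, so $U_k$ converges as well.

We have $\rho(X)=\max_U\langle X,AU\rangle$, where $U$ ranges over matrices with unit rows. Hence $\min F=-\max_U\|AU\|^2$. Finally, $T(X_\infty)=X_\infty$ gives $\rho(X_\infty)=\|X_\infty\|^2$. Therefore $\langle\Gamma,U_\infty U_\infty^T\rangle=\|X_\infty\|^2=-\min F$. □

## 6 Conclusion

In dimension at least $n-1$, SMACOF solves the convex stress problem from every affinely independent start. Constraint nondegeneracy at all solutions is necessary and sufficient for a uniform linear rate, and it holds for almost all dissimilarities. For unique solutions, uniform sublinear rates and Hölder error bounds determine each other.

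Three questions remain open. The first is whether $N(n,\varepsilon)$ in Corollary 1 can be taken polynomial in $n$ and $1/\varepsilon$. The second is whether the limit has maximal embedding dimension for all data; we proved this only when all solutions are nondegenerate, and it is trivial for unique solutions. The third is whether Theorem 4(i) holds without uniqueness.
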